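# Does the Generator Need the Labels? Lower Bounds for Adversarial Training with Generated Data in Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Xing, Song and Cheng (2022a) showed that a generator fitted to the training inputs can carry prior knowledge about their distribution into adversarial training. We prove limits on this mechanism. Our setting is Gaussian linear regression with one covariance spike and an $\mathcal L_2$ attack, where the spike and the attack strength are large constants. The lower bounds cover generators of any form trained without labels, combined with any accurate pseudolabeler and any weighting of the real and generated adversarial losses.

We construct a $d$-dimensional model with noiseless labels in which all these pipelines need $\Omega(d)$ real samples, the same order as vanilla adversarial training. A generator that sees the labels needs $O(1)$. For a $k$-sparse spike, sparse coefficients, unit noise and $d=k^\gamma$ with $\gamma>2$, a polynomial-time generator needs $\Theta(k\log d)$ samples if it sees the labels. If it does not, it needs $k^2$ samples up to logarithmic factors, assuming the bipartite planted clique conjecture.

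## 1 Introduction

A common way to improve robustness is to generate inputs, label them with a clean model, and add them to adversarial training (Carmon et al., 2019; Gowal et al., 2021). Xing et al. (2022a) split the excess risk of this procedure into a label cost and a generator cost. Their Example 2 explains how a generator trained on the original inputs can help. If the covariance is known to be structured, the generator can use that structure, while vanilla adversarial training cannot.

The generator in that example never reads a label. We call such a generator *blind*, and we call one that may use the labels or the clean model *label-aware*. The distinction is visible in experiments: Wang et al. (2023, Table 8) report better robustness from class-conditional diffusion models than from unconditional ones. This raises a first question.

*Q1: Can a well-designed blind generator always match a label-aware generator that has the same prior knowledge?*

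Lower bounds for density estimation do not answer this, because a useful generator need not be close to the data distribution. It could be discrete, heavy-tailed, or biased so as to steer the final model. We therefore also need to ask

*Q2: What must a blind generator learn about the inputs for adversarial training to succeed?*

**Contributions** We answer both questions for Gaussian linear regression with covariance $I+Luu^\top$ and an $\mathcal L_2$ attack of strength $\epsilon$, where $L$ and $\epsilon$ are large constants. Success means that, with probability $0.99$, the labeler is accurate and the excess adversarial risk is at most one.

First, suppose that $u$ has small entries and there are at most $d/5$ labeled samples. A blind generator that succeeds for $d$ specified coefficient vectors must then reveal a subspace of dimension at most $d/2$ that nearly contains $u$ (Theorem 1). A label-aware generator only has to estimate the component of the clean coefficient vector along $u$ (Theorem 2).

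Second, this difference gives a negative answer to Q1. Theorem 3 is an unconditional separation, and Theorem 4 is a computational one. Table 1 summarizes them. In both models the covariance and the coefficients range over a product set, so the labels carry no information about the covariance beyond that in the inputs. They tell the generator which part of the covariance matters.

Table 1: Number of real samples needed for success.

| Generator | Finite family, no noise | Sparse family, unit noise, $d=k^\gamma$, $\gamma>2$ |
|---|---|---|
| None | $\Theta(d)$ | $\Theta(d)$ |
| Blind, polynomial time | $\Theta(d)$ | $k^2$ up to logarithms, under Conjecture 1 |
| Blind, unlimited time | $\Theta(d)$ | $\Theta(k\log d)$ |
| Label-aware | $O(1)$ | $\Theta(k\log d)$, in polynomial time |

## 2 Adversarial Training

We write $\|\cdot\|$ for the Euclidean and operator norms, $e_i$ for the coordinate vectors, and $P_V$ for the orthogonal projector onto a subspace $V$. The data follow
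$$X\sim N(0,\Sigma_u),\qquad \Sigma_u=I_d+Luu^\top,\qquad Y=X^\top\theta_0+\sigma\xi,$$
where $\xi\sim N(0,1)$ is independent of $X$. The unit vector $u$ lies in a known set $U$, and $\theta_0$ lies in a known set $\Theta$. The values of $L$ and $\sigma$ are known.

The adversarial square loss is
$$l_\epsilon(x,y,\theta)=\max_{\|z\|\le\epsilon}(y-(x+z)^\top\theta)^2=(|y-x^\top\theta|+\epsilon\|\theta\|)^2.$$
Put $c_0=\sqrt{2/\pi}$ and $s(\theta)^2=\sigma^2+(\theta-\theta_0)^\top\Sigma_u(\theta-\theta_0)$. The residual is $N(0,s^2)$, so, as in Javanmard et al. (2020), the adversarial risk is
$$R(\theta)=s^2+2c_0\epsilon s\|\theta\|+\epsilon^2\|\theta\|^2=c_0(s+\epsilon\|\theta\|)^2+(1-c_0)(s^2+\epsilon^2\|\theta\|^2).\tag{1}$$
The second form shows that $R-(1-c_0)\|\cdot\|^2$ is convex. Hence $R$ has a unique minimizer $\theta_\epsilon$, and the excess risk satisfies
$$\mathcal E(\theta):=R(\theta)-R(\theta_\epsilon)\ge(1-c_0)\|\theta-\theta_\epsilon\|^2.\tag{2}$$

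We observe $n$ independent real inputs. The first $n_1\le n$ are labeled and form $S_1$. A *pipeline* has three steps.

1. A labeler $\widehat\theta$ is chosen.
2. A generator outputs a distribution $\mathcal P_a$ with finite second-moment matrix $Q_a=\mathbb E_{\mathcal P_a}xx^\top$. This is either the empirical distribution of $n_2$ generated points or, for $n_2=\infty$, a population law. Pseudolabels $x^\top\widehat\theta+\sigma\xi$ with fresh noise give $S_2$.
3. For a weight $\lambda\in[0,1]$, the output $\widetilde\theta$ minimizes
$$\widetilde R(\theta)=(1-\lambda)\,\mathbb E_{S_1}l_\epsilon(x,y,\theta)+\lambda\,\mathbb E_{S_2}l_\epsilon(x,y,\theta).\tag{3}$$

Objective (7) of Xing et al. (2022a) corresponds to $\lambda=wn_2/(n_1+wn_2)$. Vanilla adversarial training is the case $\lambda=0$.

The pipeline is *blind* if $\mathcal P_a$ is a function of the $n$ real inputs and independent randomness. Pseudolabeling the extra real inputs is one example. The generator may use full knowledge of $U$ and $\Theta$. In our lower bounds for blind pipelines, $\widehat\theta$ and $\lambda$ may depend on all the data, on $\mathcal P_a$, and even on the true $(u,\theta_0)$.

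## 3 Related Literature

The closest work is Xing et al. (2022a). Xing et al. (2021) and Scetbon & Dohmatob (2023) analyze two-stage robust estimators built from estimates of $\theta_0$ and of the covariance. Xing (2023) studies generated data in high-dimensional regression. The minimax bounds of Xing et al. (2021, 2022a,b) apply to all estimators, so they do not distinguish blind from label-aware generators. Sehwag et al. (2022) give sufficient conditions for robustness to transfer from a proxy distribution. We know of no earlier sample complexity separation between the two kinds of generators in adversarial training.

Bubeck et al. (2019) construct problems in which robust learning is computationally hard. In our sparse model robust learning is easy, and the hardness comes from requiring a blind generator.

Planted clique lower bounds for sparse PCA begin with Berthet & Rigollet (2013). The first step of our reduction uses known tools: the Gaussianization of Ma & Wu (2015) and the random rotations of Brennan & Bresler (2019). The new step extracts the spike from an arbitrary successful generator. Our sparse label-aware generator screens coordinates by their correlation with the response, as in supervised principal components (Bair et al., 2006). Our hard coefficient vectors combine a robust and a non-robust feature, in the spirit of Tsipras et al. (2019).

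## 4 Main Result

The following assumption is in force throughout.

**Assumption 1.** *The attack strength is a constant $\epsilon\ge10^{10}$, and $L=\epsilon^3$. Also $\sigma\in[0,1]$ and $\|\theta_0\|\le2$.*

We put $\delta=\epsilon^{-1/2}\le10^{-5}$. The numerical values are not optimized. Positive constants $c,C$ may depend on $\epsilon$, and on $\gamma$ in the sparse model, but not on dimensions or sample sizes.

**Definition 1.** *The labeler is accurate if $\|\widehat\theta-\theta_0\|\le\delta$ and $\mathbb E_{S_1}(y-x^\top\widehat\theta)^2\le\epsilon$. A pipeline succeeds at $(u,\theta_0)$ if, with probability at least $0.99$, its labeler is accurate and $\mathcal E(\widetilde\theta)\le1$.*

The accuracy requirement expresses that the labeler is a clean model. Without it, the robust problem could be solved inside the labeling step.

### 4.1 What a Blind Generator Must Learn

Order the eigenvectors of $Q_a$ by decreasing eigenvalue, breaking ties by a fixed rule. Let $H_*$ be the span of the first $\lceil d/4\rceil$ of them, and set
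$$V=H_*+\operatorname{span}\{x:(x,y)\in S_1\}.\tag{4}$$
For a blind pipeline, $V$ is computed without labels.

**Theorem 1.** *Let $d\ge20$, $n_1\le d/5$ and $\|u\|_\infty\le\delta$. Suppose that a blind pipeline succeeds at $(u,u+e_i)$ for every $i=1,\dots,d$. Then $\dim V\le d/2$ and*
$$\mathbb P\big(\|P_Vu\|^2\ge0.95\big)\ge0.92.$$

This is our answer to Q2. When $\theta_0=u+e_i$, a robust model keeps the high-variance feature $u$ and discards $e_i$. A minimizer of (3) can do this only if the training data have a much larger second moment near $u$ than near $e_i$. The generator does not know $i$, so it must rank $u$ above most of the space. The proof is in Section 5.

### 4.2 One Vector Suffices for a Label-Aware Generator

**Theorem 2.** *Let $\widehat u$ be any unit vector, and take $\mathcal P_a=N(0,\Sigma_{\widehat u})$, $n_2=\infty$ and $\lambda=1$. Suppose that*
$$\eta:=\|\widehat\theta-\theta_0\|+\|\widehat u\widehat u^\top\widehat\theta-uu^\top\theta_0\|\le1.$$
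*Then $\mathcal E(\widetilde\theta)\le C\eta$. If $\sigma>0$, then also $\mathcal E(\widetilde\theta)\le C\eta^2/\sigma^2$.*

Example 2 of Xing et al. (2022a) bounds the generator cost by the squared operator norm error of the covariance. Theorem 2 does not need that error to be small. If $u$ is nearly orthogonal to $\theta_0$, any $\widehat u\perp\widehat\theta$ works. The proof is in Appendix A, and Appendix D treats finite $n_2$.

### 4.3 Statistical Cost of Ignoring the Labels

**Theorem 3.** *For every large $d$ there is a finite set $U$ of unit vectors with the following properties. Let $\sigma=0$ and $\Theta=\{u+e_i:u\in U,\ i\le d\}$.*

*(a) Every blind pipeline that succeeds on all of $U\times\Theta$ has $n\ge cd$.*

*(b) A label-aware pipeline with a Gaussian generator succeeds on all of $U\times\Theta$ with $n=n_1\le C$.*

*If the labeler $\widehat\theta=\theta_0$ is supplied to both pipelines, both statements hold for every $\sigma\in[0,1]$, with $\Theta$ the whole ball of radius two.*

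The proof is in Appendix B. The gap has the largest possible order, because $Cd$ samples suffice without any generator (Proposition 1 below). In this model, no change to the blind generator, the number of generated points, or their weight improves the order of the vanilla sample size.

### 4.4 Computational Cost of Ignoring the Labels

We next take a standard model with noisy labels. Let $U_k$ be the set of $k$-sparse unit vectors, and let $\Theta_k$ be the set of $2k$-sparse vectors of norm at most two.

A generator is *polynomial-time* if $Q_a$ can be computed from its input in polynomial time. This includes every generator that lists its points in polynomial time. We work with real arithmetic and Gaussian sampling.

**Conjecture 1** (Bipartite planted clique; Brennan & Bresler, 2020, Conjecture 2.3)**.** *Let $N$ and $d$ be polynomially related, $K=o(\sqrt N)$ and $k=o(\sqrt d)$. No randomized polynomial-time test distinguishes, with vanishing error, an $N\times d$ matrix of independent fair bits from such a matrix with a uniformly random $K\times k$ submatrix set to one.*

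**Theorem 4.** *Let $\sigma=1$, $(u,\theta_0)\in U_k\times\Theta_k$ and $d=\lceil k^\gamma\rceil$, where $\gamma>2$ is fixed and $k\to\infty$. In (a) and (b), $n_1=n$, and with probability $1-o(1)$ the labeler is accurate and the stated bound holds.*

*(a) If $n\ge Ck\log d$, a polynomial-time label-aware generator with a Lasso labeler gives $\mathcal E(\widetilde\theta)\le Ck\log d/n$.*

*(b) A blind generator with unlimited running time achieves the same bound. If $n\ge Ck^2\log d$, a polynomial-time blind generator gives $\mathcal E(\widetilde\theta)\le Ck^2\log d/n$.*

*(c) Under Conjecture 1, no blind pipeline with a polynomial-time generator and $n\le k^2/\log^8d$ succeeds on all of $U_k\times\Theta_k$ for all large $k$.*

The proof is in Appendix C. Part (c) puts no time limit on the labeler, the choice of weight, or the final optimization. Part (b) shows that a computational assumption is necessary and that the exponent of $k$ in (c) is sharp.

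The remaining entries of Table 1 follow from standard arguments, given in Appendix D.

**Proposition 1.** *(a) For $n_1\ge d$, vanilla adversarial training has excess risk at most $C\sqrt{d/n_1}$ with probability at least $0.999$.*

*(b) If $d$ is large, $n_1\le cd$, $\|u\|_\infty\le\delta$ and $\theta_0=u+e_1$, its excess risk exceeds one with probability at least $1/2$.*

*(c) In the model of Theorem 4, any estimator computed from the data that has excess risk at most one with probability $0.99$ on all of $U_k\times\Theta_k$ needs $n\ge ck\log d$.*

## 5 Proof of Theorem 1

We first locate the models with small excess risk.

**Lemma 1.** *If $\|u\|_\infty\le\delta$, $\theta_0=u+e_i$ and $\mathcal E(\theta)\le1$, then $\|\theta-u\|\le4\delta$.*

*Proof.* Let $a=1+u_i\in[0.9,1.1]$ and $p=au$. Then $s(p)^2\le2$, so
$$R(p)\le(\sqrt2+\epsilon a)^2\le\epsilon^2a^2+4\epsilon.$$
Write $\theta=(a+h)u+z$ with $z\perp u$. By (1) and $L=\epsilon^3$,
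$$R(\theta)\ge Lh^2+\epsilon^2\|\theta\|^2=\epsilon^2a^2+\epsilon^2\|\theta-p\|^2+Lh^2+2\epsilon^2ah\ge\epsilon^2a^2+\epsilon^2\|\theta-p\|^2-\epsilon a^2.$$
Since $R(\theta)\le R(p)+1$, we get $\|\theta-p\|^2\le6\delta^2$. Finally, $\|p-u\|\le\delta$. ∎

The next lemma turns optimality into bounds on second moments. It holds for an arbitrary training distribution.

**Lemma 2.** *Let $(x,y)$ have any law with finite second moments, and put $Q=\mathbb Exx^\top$. Suppose that $\theta\ne0$ minimizes $\mathbb E\,l_\epsilon(x,y,\cdot)$, with minimum value $F$. Let $r=y-x^\top\theta$. Then, for all $z,b\in\mathbb R^d$,*
$$\epsilon^4\langle\theta,z\rangle^2\le F\,z^\top Qz,\tag{5}$$
$$\mathbb Er^2\le\sqrt F\left(\sqrt{\mathbb E(y-x^\top b)^2}+\epsilon\,\frac{|\langle\theta,b-\theta\rangle|}{\|\theta\|}\right).\tag{6}$$

*Proof.* Put $\psi=|r|+\epsilon\|\theta\|$ and $\bar\theta=\theta/\|\theta\|$, so that $\mathbb E\psi^2=F$. Let $D_z$ be the right derivative at zero of $h\mapsto|r-hx^\top z|$. Every directional derivative of the objective at $\theta$ is nonnegative, so dominated convergence gives
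$$\mathbb E[\psi D_z]+\epsilon\langle\bar\theta,z\rangle\,\mathbb E\psi\ge0.\tag{7}$$
Apply (7) to $\pm z$ and use $|D_{\pm z}|\le|x^\top z|$. By Cauchy–Schwarz,
$$\epsilon|\langle\bar\theta,z\rangle|\,\mathbb E\psi\le\sqrt{F\,z^\top Qz}.$$
Since $\mathbb E\psi\ge\epsilon\|\theta\|$, this proves (5).

For $z=b-\theta$, convexity gives $D_z\le|y-x^\top b|-|r|$. By (7),
$$\mathbb Er^2\le\mathbb E\psi|r|\le\mathbb E\psi|y-x^\top b|+\epsilon\langle\bar\theta,b-\theta\rangle\,\mathbb E\psi.$$
Cauchy–Schwarz now gives (6). ∎

*Proof of Theorem 1.* We have $\dim V\le d/4+1+d/5\le d/2$.

Fix $i$ and let $\theta_0=u+e_i$. Let $A_i$ be the event that the labeler is accurate, $\mathcal E(\widetilde\theta)\le1$, and $\mathbb E_{S_2}(y-x^\top\widehat\theta)^2\le\epsilon$. The last quantity is an average of $\sigma^2\xi^2$, so Markov's inequality gives $\mathbb P(A_i^c)\le0.01+1/\epsilon$. Steps 1 and 2 take place on $A_i$.

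**Step 1: second moments.** Let $\nu$ be the mixture of $S_1$ and $S_2$ in (3). Its second-moment matrix is
$$Q=(1-\lambda)\,\mathbb E_{S_1}xx^\top+\lambda Q_a.$$
Put $v=\widehat\theta-\widetilde\theta$ and $\zeta=y-x^\top\widehat\theta$, so that $\mathbb E_\nu\zeta^2\le\epsilon=\epsilon^2\delta^2$. Lemma 1 gives
$$\|\widetilde\theta-u\|\le4\delta,\qquad\|v-e_i\|\le5\delta,\qquad|\langle\widetilde\theta,v\rangle|\le11\delta,\qquad\|\widetilde\theta\|\ge0.9.$$
Also $\|\widehat\theta\|\le1.5$, so $\widetilde R(\widetilde\theta)\le\widetilde R(\widehat\theta)\le(\epsilon\delta+1.5\epsilon)^2\le4\epsilon^2$.

Apply Lemma 2 to $\nu$ with $b=\widehat\theta$. By (6), $\mathbb E_\nu r^2\le28\epsilon^2\delta$. Using (5) and $x^\top v=r-\zeta$, we obtain
$$z^\top Qz\ge\frac{\epsilon^2}{4}\langle\widetilde\theta,z\rangle^2\quad\text{for all }z,\qquad v^\top Qv\le57\epsilon^2\delta.\tag{8}$$

**Step 2: removing the weight.** Let $H$ be the span of the eigenvectors of $\lambda Q_a$ with eigenvalue above $\epsilon^2/100$. Whatever $\lambda$ is, $H$ is spanned by an initial segment of the ordered eigenvectors of $Q_a$. So either $H\subseteq H_*$ or $H_*\subseteq H$.

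By (8), $\|P_Hv\|^2\le5700\delta$. Therefore
$$\|P_He_i\|\le\sqrt{5700\delta}+5\delta<8^{-1/2}.$$
Define $J=\{j:\|P_{H_*}e_j\|^2\ge1/8\}$, and suppose that $i\in J$. Then $H_*\subseteq H$ is impossible, so $H\subseteq H_*$.

A unit vector $z\perp V$ is then orthogonal to $H$ and to the labeled inputs. Hence $z^\top Qz\le\epsilon^2/100$, and (8) gives $|\langle\widetilde\theta,z\rangle|\le0.2$. It follows that $\|(I-P_V)u\|\le0.2+4\delta$. So the event $G=\{\|P_Vu\|^2\ge0.95\}$ occurs.

**Step 3: averaging over $i$.** We have shown that
$$\mathbb P(G^c,\ i\in J)\le0.01+1/\epsilon.$$
The generator is blind, so the joint law of $(V,J)$ is the same for every $i$. Since $\sum_j\|P_{H_*}e_j\|^2\ge d/4$, we always have $|J|+(d-|J|)/8\ge d/4$, that is, $|J|\ge d/7$. Averaging over $i$ gives $\mathbb P(G^c)\le7(0.01+1/\epsilon)\le0.08$. ∎

## 6 Conclusion

Prior knowledge can sharply reduce the sample size of robust regression and still be out of reach for a generator trained without labels. In our spiked models, the loss is a factor of order $d$ with noiseless labels. With sparse structure and noisy labels, it is a factor $k$ up to logarithms for polynomial-time generators, under Conjecture 1.

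These are worst-case statements about objective (3), with square loss and a large constant spike. They do not cover extra penalties in the final training step. They also do not cover filtering generated points by the labeler's confidence, which makes a generator label-aware. Weak spikes and logistic loss remain open.

## A Proof of Theorem 2

Put $P=uu^\top$, $p=P\theta_0$, $q=\theta_0-p$, and
$$\mathcal K=\{\alpha p+\beta q:\alpha,\beta\in[0,1]\}.$$
Define $\widehat P,\widehat p,\widehat q,\widehat{\mathcal K}$ and $\widehat s$ in the same way from $(\widehat u,\widehat\theta)$. Then $\widetilde R$ is (1) with $\widehat s$ in place of $s$. Both $\|p-\widehat p\|$ and $\|q-\widehat q\|$ are at most $\eta$.

Choose an orthonormal basis containing $u$ and, if $q\neq0$, the vector $q/\|q\|$. In this basis $\Sigma_u$ is diagonal. Clipping each coordinate of $\theta$ to the interval between zero and the corresponding coordinate of $\theta_0$ increases neither $s(\theta)$ nor $\|\theta\|$. By uniqueness, $\theta_\epsilon\in\mathcal K$. Likewise $\widetilde\theta\in\widehat{\mathcal K}$.

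We have
$$(\widehat P-P)p=-(I-\widehat P)(p-\widehat p),\qquad(\widehat P-P)q=\widehat P(q-\widehat q).$$
So $\|(\widehat P-P)z\|\le2\eta$ for all $z\in\mathcal K$.

Let $\theta$ lie on the segment from $\theta_\epsilon$ to $\widetilde\theta$. Then $\|\theta\|\le3$, and $\theta$ is within $2\eta$ of $\mathcal K$. Since $\theta_0-\mathcal K=\mathcal K$ and $\|\widehat P-P\|\le1$, we get $\|(\widehat P-P)(\theta-\theta_0)\|\le4\eta$. Using $\Sigma_u^a=I+((1+L)^a-1)P$, we conclude that
$$\|\Sigma_u^a(\theta-\theta_0)-\Sigma_{\widehat u}^a(\theta-\widehat\theta)\|\le C\eta\qquad\text{for }a\in\{1/2,1\}.\tag{9}$$

The case $a=1/2$ gives $|s-\widehat s|\le C\eta$ on the segment. Hence
$$\Delta:=R-\widetilde R=s^2-\widehat s^{\,2}+2c_0\epsilon\|\theta\|(s-\widehat s)$$
satisfies $|\Delta|\le C\eta$ there. Because $\widetilde\theta$ minimizes $\widetilde R$,
$$\mathcal E(\widetilde\theta)\le\Delta(\widetilde\theta)-\Delta(\theta_\epsilon)\le C\eta.\tag{10}$$

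Now let $\sigma>0$, and put $g=\Sigma_u(\theta-\theta_0)$ and $\widehat g=\Sigma_{\widehat u}(\theta-\widehat\theta)$. By (9) and $\|\widehat g\|\le\sqrt{1+L}\,\widehat s$,
$$\|\nabla s-\nabla\widehat s\|\le\frac{\|g-\widehat g\|}{s}+\frac{\|\widehat g\|\,|s-\widehat s|}{s\,\widehat s}\le\frac{C\eta}{\sigma}.$$
Also $\nabla(s^2-\widehat s^{\,2})=2(g-\widehat g)$. So $\Delta$ is $(C\eta/\sigma)$-Lipschitz on the segment. The first inequality in (10) and (2) give $\mathcal E(\widetilde\theta)\le(C\eta/\sigma)\,\mathcal E(\widetilde\theta)^{1/2}$, which is the second claim. ∎

## B Proof of Theorem 3

**Lemma 3.** *For every $\kappa\in(0,1)$ there is $c_\kappa>0$ such that, for all large $d$, some set $U\subset\{\pm d^{-1/2}\}^d$ of size $\lfloor e^{c_\kappa d}\rfloor$ has the following properties.*

*(i) Distinct $u,u'\in U$ satisfy $|\langle u,u'\rangle|\le\kappa$.*

*(ii) For every subspace $V$ of dimension at most $d/2$, at most $Cd$ elements of $U$ satisfy $\|P_Vu\|^2\ge0.95$.*

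*Proof.* Draw the elements independently and uniformly. For a fixed projector $P$ of rank at most $d/2$, we have $\mathbb E\|Pu\|^2\le1/2$. The Hanson–Wright inequality gives $\mathbb P(\|Pu\|\ge0.9)\le2e^{-c_1d}$ for an absolute constant $c_1>0$. Take $c_\kappa=\min(c_1/4,\kappa^2/8)$.

By Hoeffding's inequality, (i) fails with probability at most $|U|^2e^{-\kappa^2d/2}=o(1)$.

By a volume bound, the projectors of rank at most $d/2$ contain a $0.05$-net in operator norm of size at most $41^{d^2}$. If $\|P_Vu\|^2\ge0.95$, the net point $P$ nearest to $P_V$ has $\|Pu\|\ge0.9$. Let $\ell=\lceil8d/c_1\rceil$. The probability that some net point has $\ell$ such elements is at most
$$41^{d^2}(2|U|e^{-c_1d})^\ell\le41^{d^2}e^{-4d^2}=o(1).\qquad∎$$

Choose a constant $\tau\le1/L$ so small that $\eta\le\tau$ implies $\mathcal E(\widetilde\theta)\le1$ in Theorem 2. Take $U$ from Lemma 3 with $\kappa=\tau^2/8$. For large $d$, its elements satisfy $\|u\|_\infty\le\delta$.

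**Part (a).** We may assume $n_1\le d/5$, since otherwise $n>d/5$. Draw $u$ uniformly from $U$. Let $\mathbb P$ be the joint law of $u$, the inputs and the generator's randomness when the inputs are $N(0,\Sigma_u)$. Let $\mathbb P_0$ be the corresponding law with $N(0,I)$ inputs. Then
$$\mathrm{KL}(\mathbb P\,\|\,\mathbb P_0)=\frac n2\big(L-\log(1+L)\big)\le\frac{nL}2.$$
Let $G=\{\|P_Vu\|^2\ge0.95\}$, with $V$ from (4). Theorem 1 gives $\mathbb P(G)\ge0.92$. Under $\mathbb P_0$, the subspace $V$ is independent of $u$, so $\mathbb P_0(G)\le Cd/|U|$. By data processing,
$$\frac{nL}2\ge0.92\log\frac{|U|}{Cd}-\log2.$$
Hence $n\ge cd$. This argument applies to every $\sigma\in[0,1]$ and allows $\widehat\theta=\theta_0$.

**Part (b).** When $\sigma=0$, almost surely only one element of the finite set $\Theta$ agrees with the first labeled example. So in both versions of the theorem we have $\widehat\theta=\theta_0$. This labeler is accurate with probability at least $1-1/\epsilon$.

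The generator forms the list $\Lambda=\{u'\in U:|\langle u',\theta_0\rangle|\ge\tau\}$. Let $m=|\Lambda|$. With suitable signs,
$$(m\tau)^2\le\Big\langle\theta_0,\sum_{u'\in\Lambda}\pm u'\Big\rangle^2\le4(m+m^2\kappa).$$
Thus $m\le8/\tau^2$, a constant.

The variance of $\langle X,u'\rangle$ is $1+L$ if $u'=u$, and at most $1+L\kappa^2\le2$ otherwise. By Chebyshev's inequality, with probability at least $1-8m/n$, the empirical second moments along all $u'\in\Lambda$ have relative error at most $1/2$. A constant $n$ makes this probability at least $0.995$.

Let $\widehat u$ be an element of $\Lambda$ whose empirical second moment exceeds $L/2$. If there is none, take any unit vector $\widehat u\perp\theta_0$. On the event above there are two cases.

- If $u\in\Lambda$, then $\widehat u=u$ and $\eta=0$.
- If $u\notin\Lambda$, then $\widehat u\perp\theta_0$ and $\eta=|\langle u,\theta_0\rangle|<\tau$.

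Theorem 2 completes the proof. ∎

## C Proof of Theorem 4

### C.1 Upper bounds

Put $t=C\sqrt{\log d/n}$. Every probabilistic bound in this subsection holds with probability $1-o(1)$.

We use the following Lasso guarantee (Bickel et al., 2009; Raskutti et al., 2010). Suppose that the design is Gaussian with covariance eigenvalues in $[1,1+L]$, the noise is standard normal, $\theta_0$ is $2k$-sparse, and $n\ge Ck\log d$. Then the Lasso with penalty of order $t$ satisfies
$$\|\widehat\theta-\theta_0\|^2+\mathbb E_{S_1}\big(x^\top(\widehat\theta-\theta_0)\big)^2\le Ck\log d/n.$$
In particular, it is an accurate labeler once $n/(k\log d)$ exceeds a large constant.

We also use an elementary fact. Suppose that an $m$-sparse vector is observed with error at most $t$ in each entry. Setting to zero all observed entries of magnitude at most $t$ leaves Euclidean error at most $2t\sqrt m$.

**Part (a).** Let $p=uu^\top\theta_0$. The vector $b=\mathbb E[XY]=\theta_0+Lp$ is $3k$-sparse. Bernstein's inequality gives $\|\mathbb E_{S_1}[xy]-b\|_\infty\le t$. Threshold this empirical mean to obtain $\widehat b$, and put $p_0=(\widehat b-\widehat\theta)/L$. Then $\|p_0-p\|\le Ct\sqrt k$.

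Let $\widehat p$ be a point nearest to $p_0$ on the sphere
$$\{z:\langle z,\widehat\theta\rangle=\|z\|^2\},$$
which has center $\widehat\theta/2$ and radius $\|\widehat\theta\|/2$. This sphere contains $uu^\top\widehat\theta$, so
$$\|\widehat p-p\|\le2\|p_0-p\|+\|\widehat\theta-\theta_0\|.$$
Take $\widehat u=\widehat p/\|\widehat p\|$, or any unit vector orthogonal to $\widehat\theta$ if $\widehat p=0$. In both cases $\widehat u\widehat u^\top\widehat\theta=\widehat p$. Theorem 2 applies with $\eta\le Ct\sqrt k$.

**Part (b).** For any unit vector $\widehat u$, put $\omega=\|\widehat u\widehat u^\top-uu^\top\|$. Then $\eta\le2\|\widehat\theta-\theta_0\|+2\omega$. Let $\widehat\Sigma=\mathbb E_{S_1}xx^\top$.

With unlimited time, let $\widehat u$ maximize $z^\top\widehat\Sigma z$ over $U_k$, as in Vu & Lei (2012). Gaussian covariance concentration and a union bound over supports give $|z^\top(\widehat\Sigma-\Sigma_u)z|\le Ct\sqrt k$ for all $2k$-sparse unit vectors $z$. The matrix $\widehat u\widehat u^\top-uu^\top$ has rank at most two, with eigenvalues $\pm\omega$ and $2k$-sparse eigenvectors. Therefore
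$$L\omega^2\le\langle\widehat\Sigma-\Sigma_u,\widehat u\widehat u^\top-uu^\top\rangle\le C\omega t\sqrt k,$$
and $\omega\le Ct\sqrt k$.

In polynomial time, threshold the entries of $\widehat\Sigma-I$ at level $t$. Each entry has error at most $t$, and $Luu^\top$ has at most $k^2$ nonzero entries. The Frobenius error is thus at most $2kt$. By the Davis–Kahan theorem, the top eigenvector has $\omega\le Ckt$. Theorem 2 gives both claims.

### C.2 Lower bound

Suppose that a pipeline as in (c) exists. We construct a test that contradicts Conjecture 1 with
$$N=\lfloor k^2/\log^6d\rfloor,\qquad K=\lceil2Lk/\log^4d\rceil.$$
These satisfy $K=o(\sqrt N)$ and $k=o(\sqrt d)$, and $N$ and $d$ are polynomially related. In the planted case, let $A\times B$ be the planted submatrix, condition on it, and put $u=\mathbf 1_B/\sqrt k$.

**Step 1: Gaussian inputs.** Let $\mu=1/\log d$, and let $\phi$ be the standard normal density. Replace each one in the matrix by a draw from $N(\mu,1)$. Replace each zero by a draw from the density proportional to $(2\phi(x)-\phi(x-\mu))_+$, using rejection sampling from $\phi$.

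The discarded negative part is supported on $x>(\log2)/\mu$ and has mass $e^{-\Omega(\log^2d)}$. A fair bit is therefore mapped to a law within that total variation distance of $N(0,1)$. Let $Z$ be an $N\times d$ standard Gaussian matrix. Up to $o(1)$ in total variation, the resulting matrix $W$ is distributed as $Z$ under the null, and as $Z+\mu\mathbf 1_A\mathbf 1_B^\top$ in the planted case.

Independently draw a chi variable $\chi$ with $N$ degrees of freedom, a Haar orthogonal matrix $O$, and a standard Gaussian matrix $Z'$. Output
$$O\big(\rho W+\sqrt{1-\rho^2}\,Z'\big),\qquad\rho=\min\Big\{1,\frac{\sqrt L\,\chi}{\mu\sqrt{Kk}}\Big\}.$$
Given $(\chi,O)$, the noise part is standard Gaussian. Since $\mu^2Kk\ge2LN$, the truncation of $\rho$ is inactive with probability $1-o(1)$. Without truncation, the planted signal is $\sqrt L\,gu^\top$, where $g=\chi O\mathbf 1_A/\sqrt K\sim N(0,I_N)$.

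So, up to $o(1)$ in total variation, the rows are independent. They have law $N(0,I)$ under the null and $N(0,\Sigma_u)$ in the planted case.

**Step 2: averaging the subspaces.** Let $T=\lceil C\log d\rceil$. For large $k$ we have $T(n+1)\le N$. Form $T$ batches of $n$ rows, and reserve $T$ further rows.

For batch $j$, draw a uniform signed permutation matrix $\Pi_j$ and apply it to every input. Run the generator on the transformed batch, and compute $V_j$ from (4). No labels are needed. If the generator exceeds its time bound or returns an invalid output under the null, use $V_j=\{0\}$. Set
$$M_j=\Pi_j^\top P_{V_j}\Pi_j,\qquad\overline M=\frac1T\sum_{j=1}^TM_j.$$

Consider the planted case, and let $M=\mathbb EM_1$. For large $k$, Theorem 1 applies to $\Pi_ju$ for every value of $\Pi_j$. Hence
$$u^\top Mu\ge0.92\cdot0.95>0.87,\qquad\operatorname{tr}M\le d/2.$$

Let $\Gamma$ be a signed permutation that fixes $u$. Replacing each input $x$ by $\Gamma x$, and $\Pi_j$ by $\Pi_j\Gamma^{-1}$, preserves their joint law and leaves the generator's input unchanged. It follows that $M=\Gamma M\Gamma^\top$. Using sign changes outside $B$, and permutations within $B$ and within $B^c$, we obtain
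$$M=a\,uu^\top+b\,(I_B-uu^\top)+b'I_{B^c}.$$
Here $I_B$ and $I_{B^c}$ are coordinate projectors, $a>0.87$, and $b'\le d/(2(d-k))\le0.55$.

The matrices $M_j-M$ are independent, centered, symmetric, and of norm at most one. The matrix Hoeffding inequality (Tropp, 2012) gives
$$\mathbb P(\|\overline M-M\|>0.01)\le2d\,e^{-T/80000}=o(1),$$
when the constant in $T$ is large enough.

**Step 3: the test.** Let $z_1$ be a top unit eigenvector of $\overline M$. Let $z_2$ be the normalized indicator of $\{i:\overline M_{ii}>0.62\}$, or $e_1$ if this set is empty. In the planted case, when $\|\overline M-M\|\le0.01$, one of these vectors is close to $u$.

- If $b\ge0.7$, the diagonal of $M$ is at least $0.7$ on $B$ and at most $0.55$ elsewhere. So $z_2=u$.
- If $b<0.7$, then $a-0.02\le z_1^\top Mz_1\le a-0.17(1-\langle z_1,u\rangle^2)$. So $\langle z_1,u\rangle^2\ge0.88$.

Declare the matrix planted if the reserved rows have empirical second moment above two along $z_1$ or $z_2$. These rows are independent of $z_1$ and $z_2$. Under the null, both population second moments equal one. In the planted case, with probability $1-o(1)$, one of them is at least $1+0.88L$. Since $T\to\infty$, both error probabilities vanish. The test runs in polynomial time, which contradicts Conjecture 1. ∎

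## D Proof of Proposition 1

**Part (a).** Comparison with $\theta=0$ shows that the empirical minimizer satisfies $\epsilon^2\|\theta\|^2\le\mathbb E_{S_1}y^2$. With probability at least $0.9995$, it therefore lies in a ball of constant radius that also contains $\theta_\epsilon$.

Write the loss as $r^2+2\epsilon\|\theta\||r|+\epsilon^2\|\theta\|^2$, where $r=y-x^\top\theta$. On this ball, the expected uniform deviation of the empirical loss is at most $C\sqrt{d/n_1}$. For $r^2$ this follows from covariance concentration for the Gaussian vector $(x,y)$. For $|r|$ it follows from symmetrization and contraction. Markov's inequality proves (a).

The same argument applies to the generated model in Theorem 2, where $\|\widehat\theta\|\le3$. Combine it with (2) for that model and the local Lipschitz continuity of $R$. This shows that using $n_2\ge d$ independent generated points in Theorem 2 adds at most $C(d/n_2)^{1/4}$ to the excess risk, with probability at least $0.999$.

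**Part (b).** Let $\mathbf X$ be the $n_1\times d$ design matrix, and let $P$ project onto its row space. The minimizer lies in this space, because projection preserves the residuals and decreases the norm.

The part of $\mathbf X$ orthogonal to $u$ is an $n_1\times(d-1)$ standard Gaussian matrix. So, for $n_1\le d/5$, we have $\lambda_{\min}(\mathbf X\mathbf X^\top)\ge d/4$ with probability $1-o(1)$. On this event,
$$\|Pu\|^2\le4\|\mathbf Xu\|^2/d.$$
Since $\mathbb E\|\mathbf Xu\|^2=(1+L)n_1$, taking $n_1\le cd$ gives $\|Pu\|\le1/2$ with probability at least $1/2$. Lemma 1 then shows that the excess risk exceeds one.

**Part (c).** The Varshamov–Gilbert bound gives $e^{ck\log(d/k)}$ vectors of the form $\mathbf 1_B/\sqrt k$, with $|B|=k$ and pairwise distances at least $1/2$. Pair each such $u$ with $\theta_0=u+e_1$. For large $k$, Lemma 1 shows that excess risk at most one identifies $u$. The Kullback–Leibler divergence between any two of these models is at most $C$ per observation. Fano's inequality gives $n\ge ck\log(d/k)$, which is of order $k\log d$. ∎
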